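# Long-term Average Optimal Controls Need Not Be Approximable in a Brownian Filtration

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Under a convexity condition, Dufour and Stockbridge obtained an optimal strict feedback for long-term average control problems, on a filtered probability space that is part of the solution. We show that this freedom cannot be given up, even if an arbitrarily large loss is accepted. For an unconstrained planar diffusion with two affine modes and quadratic cost, which satisfies their hypotheses, the optimal cost is 1/4. Every control in a Brownian filtration has infinite cost, whatever its initial distribution and independent randomization. The dimension is minimal: no gap occurs for unconstrained scalar diffusions with Lipschitz coefficients, compact control set and continuous inf-compact cost, under the same convexity condition. Gaps also occur for a uniformly stable diffusion in $\mathbb R^3$ with bounded cost and for a scalar diffusion with jumps.**

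## I. Introduction

This paper concerns the minimization of the long-term average cost

$$J(Z,u)=\limsup_{t\to\infty}\,t^{-1}\,\mathbb E\int_0^t c(Z(s),u(s))\,ds \tag{1}$$

over state processes $Z$ and controls $u$ for which

$$f(Z(t))-f(Z(0))-\int_0^t Af(Z(s),u(s))\,ds \tag{2}$$

is a martingale for all test functions $f$. The initial distribution is free. Dufour and Stockbridge [5], extending work of Haussmann and Lepeltier [8], proved that a convexity condition yields an optimal strict feedback $u(t)=u^*(Z(t))$.

Their theorem chooses the filtration along with the control. A controller, however, is normally given the noise and must respond to it, perhaps with the help of independent random numbers. One may therefore ask whether the theorem can be improved to provide an optimal, or at least nearly optimal, control of this kind.

The answer is negative. Consider the system

$$dX=(2u-1)\,dt+\sqrt{1-u}\,dW_1,\qquad dY=Y\,dt+\sqrt u\,X\,dW_2, \tag{3}$$

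with $u\in[0,1]$ and $c=x^2+y^2$. The feedback $u^*=I_{\{x=0\}}$ has a stationary weak solution of cost $1/4$, and this is optimal. We prove that $J=\infty$ for every control in a Brownian filtration, and for every piecewise constant control in any filtration. We also prove that, for unconstrained scalar diffusions satisfying Condition 1.1 below, controls with both properties come arbitrarily close to the optimum.

On a finite horizon, the weak and strong formulations have the same value under the usual Lipschitz and continuity assumptions; see El Karoui and Tan [6]. The closest earlier examples concern attainment of that value. Wang and Zhang [12, Example 5.5] give a problem with a weak optimal control but no strong one. Cox and Robinson [4] study an optimal feedback equation without strong solutions and prove that the two values nevertheless agree. We know of no earlier gap between these values for an unconstrained long-term average problem with Lipschitz coefficients and continuous cost.

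The probabilistic obstruction that we use is known. The equation of sticky Brownian motion has no strong solution [3], [7], [2]. Warren [13], using a coupling due to Tsirelson [11], showed that this process cannot be realized in a Brownian filtration. Encoding a constraint in an additional state variable is also a familiar device, and state constraints are known to cause relaxation gaps in deterministic control [1]. In (3), the unstable coordinate $Y$ makes every approximation of the sticky motion infinitely expensive, and no choice of initial distribution compensates for the error.

Section I-A gives the formulation, and Section I-B recalls the existence theorem. Section II analyzes (3). Section III treats scalar diffusions. Section IV shows that the gap does not depend on unbounded costs or growing moments, and that jumps allow it to occur on the line.

### A. Formulation

Let $\mathscr D$ be the span of $C_c^\infty(\mathbb R^d)$ and the constants. Set

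$$Af(z,u)=\tfrac12\operatorname{tr}\big(\sigma\sigma^{\mathsf T}(z,u)D^2f(z)\big)+b(z,u)\cdot\nabla f(z).$$

*Condition 1.1:*

(i) The control set $U$ is a compact metric space. The coefficients $b$ and $\sigma$ are continuous, and are Lipschitz in $z$ uniformly in $u$.

(ii) The cost $c:\mathbb R^d\times U\to[0,\infty)$ is continuous and has compact sublevel sets.

(iii) For each $z$, the set $\{(\sigma\sigma^{\mathsf T}(z,u),b(z,u),r):u\in U,\ r\ge c(z,u)\}$ is convex.

These assumptions imply Conditions 1.1, 1.3 and 2.2 of [5], with $\psi_A=1$. We impose no budget constraints. Part (iii) holds whenever $U=[0,1]$, $A$ is affine in $u$, and $c$ does not depend on $u$. In that case a relaxed control acts only through its mean, so our lower bounds apply to relaxed controls too.

A pair $(Z,u)$ is *admissible* if $Z$ is continuous and adapted, $u$ is progressively measurable, and (2) is a martingale for each $f\in\mathscr D$. Continuity is no restriction, since solutions for these generators have continuous versions. Filtrations satisfy the usual conditions. A process is *piecewise constant* if almost every path changes value finitely often on bounded intervals.

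*Definition 1.2:* A filtration is *Brownian* if it is the augmentation of $\mathscr G\vee\sigma(B(s):s\le t)$. Here $B$ is a finite or countable family of independent Brownian motions, and $\mathscr G$ is any $\sigma$-field independent of $B$. A pair is *Brownian* if it is admissible in such a filtration.

*Remark 1.3:* Suppose the state equation is driven by $W$ and the control has the form

$$u(t)=\Phi\big(t,R,W|_{[0,t]}\big),$$

where $R$ is independent of $W$ and includes the initial state. Then the pair is Brownian. The variable $R$ may contain the entire path of any independent auxiliary process. Since Definition 1.2 involves only $A$, it also allows any choice of the square root $\sigma$.

### B. The Linear Program and the Existence Theorem

Call a probability measure $\mu$ on $\mathbb R^d\times U$ *feasible* if $\int Af\,d\mu=0$ for all $f\in\mathscr D$, and put

$$v^*=\inf\Big\{\int c\,d\mu:\mu\text{ feasible}\Big\}. \tag{4}$$

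We use the following form of the results of Kurtz and Stockbridge [10] and Dufour and Stockbridge [5, Theorem 1.4, Lemma 2.1 and Theorem 2.3]. The factor $e^{-\alpha s}$ printed in the criterion of [5] does not appear in its linear program and is omitted from (1).

*Theorem 1.4:* Assume Condition 1.1.

(i) If $w$ is Borel and $\mu(dz\times du)=\pi(dz)\delta_{w(z)}(du)$ is feasible, there is a stationary admissible pair $(Z,w(Z))$ with marginal law $\mu$.

(ii) If $v^*<\infty$, then $v^*$ is the minimum of $J$ over admissible pairs. It is attained by a stationary pair $(Z,u^*(Z))$ with $u^*$ Borel.

## II. An Infinite Gap in the Plane

We need Warren's obstruction [13] in a form that allows a drift and a stopping time. We include a proof, based on the coupling of [11].

*Lemma 2.1:* Let $\zeta$ be a stopping time and let

$$X(t)=X(0)+\int_0^t b(s)\,ds+M(t),\qquad |b|\le C(1+|X|),$$

where $M$ is a continuous local martingale with absolutely continuous quadratic variation. Suppose that, almost surely, for almost every $t<\zeta$,

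$$X(t)\ge0,\qquad \frac{d\langle M\rangle}{dt}=I_{\{X(t)>0\}},\qquad b(t)=1\ \text{ if }X(t)=0. \tag{5}$$

Assume that either

(a) the filtration is Brownian, or

(b) $I_{\{X=0\}}$ agrees almost everywhere on $[0,\zeta)$ with a piecewise constant process.

Then, almost surely, $X>0$ on $[0,\zeta)$.

*Proof:* It suffices to prove

$$\int_0^\zeta I_{\{X(s)=0\}}\,ds=0. \tag{6}$$

Indeed, $M$ is then a Brownian motion up to $\zeta$. If the first zero of $X$ occurred before $\zeta$, the law of the iterated logarithm would give negative values of $X$ immediately afterwards.

In case (b), failure of (6) would give an interval on which $X=0$, $M$ is constant and $b=1$. This is impossible. We now assume (a).

*The coupling.* Fix $n$ and set $S=\zeta\wedge n\wedge\inf\{t:|X(t)|\ge n\}$. Adjoin an independent copy $\widehat B$ of $B$. For $0<\rho<1$, put

$$B'=\rho B+\sqrt{1-\rho^2}\,\widehat B.$$

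Given a functional $\Phi$ of $(\mathscr G,B)$, write $\Phi'$ for the same functional of $(\mathscr G,B')$. Then

$$\Phi'\to\Phi\quad\text{in probability as }\rho\uparrow1. \tag{7}$$

This is immediate for products of bounded $\mathscr G$-measurable variables and bounded continuous functions of $B$. It extends by density, because $\Phi\mapsto\Phi'$ preserves laws. It applies in particular to indicators and, by separability, to path-valued variables.

By martingale representation, $M=\int h\cdot dB$ and $M'=\int h'\cdot dB'$. Both are local martingales in the filtration generated by $\mathscr G$, $B$ and $\widehat B$. Before $R=S\wedge S'$,

$$d\langle M,M'\rangle=r(t)\,dt,\qquad |r(t)|\le\rho\,I_{\{X>0,\,X'>0\}}. \tag{8}$$

*A test function.* For $x,x'>0$ and $s=x+x'$, define

$$H(x,x')=\frac{xx'}{s},\qquad \varphi(s)=\Big(\frac{s}{s+\varepsilon}\Big)^{\delta},\qquad G=H\varphi,\qquad \delta=\frac{1-\rho}{4}.$$

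Dots will denote derivatives of $\varphi$. We have $\ddot\varphi\le0$ and $0\le s\dot\varphi\le\delta\varphi$. Also $H_x=x'^2/s^2$ and $H_{x'}=x^2/s^2$.

Let $L_r=\partial_{xx}+\partial_{x'x'}+2r\partial_{xx'}$ with $|r|\le\rho$. Then

$$L_rH=-\frac{2(x^2+x'^2-2rxx')}{s^3}\le-\frac{1-\rho}{s},$$

and hence

$$L_rG=\varphi L_rH+2(1+r)\big[\dot\varphi\,(H_x+H_{x'})+\ddot\varphi H\big]\le\frac{\varphi}{s}\big[-(1-\rho)+4\delta\big]=0.$$

Moreover,

$$G_{xx}=\frac{2x'^2}{s^3}(s\dot\varphi-\varphi)+\ddot\varphi H\le0,$$

and likewise $G_{x'x'}\le0$. Both first derivatives of $G$ lie in $[0,2\varphi]$.

On $\{R>0\}$, apply Itô's formula to $G(X+\varepsilon^2,X'+\varepsilon^2)$ up to time $R$. By (5), (8) and the preceding inequalities, the second-order term is nonpositive, whether both, one or neither of $X,X'$ is positive. The stochastic integral has mean zero.

As $\varepsilon\downarrow0$, the gradient of $G$ at $(x+\varepsilon^2,x'+\varepsilon^2)$ tends to zero if $x=x'=0$. Elsewhere in the closed quadrant it tends to $\nabla H(x,x')$. Extend $H$ continuously by zero outside the open quadrant. Bounded convergence gives

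$$\mathbb E\big[H(X(R),X'(R))-H(X(0),X'(0))\big]\le\mathbb E\int_0^R\frac{X'^2b+X^2b'}{(X+X')^2}\,I_{\{X+X'>0\}}\,ds. \tag{9}$$

*The limit $\rho\uparrow1$.* Apply (7) to $S$, to the path $X$, and, for each $s$, to $b(s)$ and $I_{\{X(s)>0\}}$. The difference on the left of (9) and the integrand on the right are bounded uniformly in $\rho$. Therefore

$$\tfrac12\,\mathbb E[X(S)-X(0)]\le\tfrac12\,\mathbb E\int_0^S b\,I_{\{X>0\}}\,ds.$$

Since $\mathbb E[X(S)-X(0)]=\mathbb E\int_0^Sb\,ds$, it follows that $\mathbb E\int_0^S I_{\{X=0\}}\,ds\le0$. Letting $n\to\infty$ proves (6). ■

The generator of (3) is

$$Af=(1-u)\big(\tfrac12f_{xx}-f_x\big)+u\big(f_x+\tfrac12x^2f_{yy}\big)+yf_y. \tag{10}$$

*Theorem 2.2:* Let $U=[0,1]$, let $A$ be given by (10), and let $c=x^2+y^2$.

(i) Condition 1.1 holds and $v^*=1/4$. This value is attained by a stationary pair with feedback $u^*=I_{\{x=0\}}$.

(ii) Every admissible pair that is Brownian, or whose control is piecewise constant, has $J=\infty$.

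*Proof:* (i) Condition 1.1 is evident from (3) and (10). Put

$$\pi(dx)=\tfrac12\delta_0(dx)+e^{-2x}I_{\{x>0\}}\,dx. \tag{11}$$

For $f\in C_c^\infty(\mathbb R)$,

$$\tfrac12f'(0)+\int_0^\infty\big(\tfrac12f''-f'\big)e^{-2x}\,dx=0.$$

Thus $\pi(dx)\delta_0(dy)\delta_{u^*(x)}(du)$ is feasible, and its cost is $1/4$. Theorem 1.4(i) supplies the stationary pair.

Now let $\mu$ be any feasible measure of finite cost. Multiplying by smooth cutoffs and using dominated convergence, we may take $f=y^2$. This gives $\int(ux^2+2y^2)\,d\mu=0$, so $y=0$ and $ux=0$ almost everywhere.

The coefficients of the $x$-derivatives are bounded, so the same cutoff argument permits $f=x$, $x^2$ and $x^3$. We obtain

$$\int(2u-1)\,d\mu=\int(1-u-2x)\,d\mu=\int(x-x^2)\,d\mu=0.$$

Hence $\int c\,d\mu=1/4$.

(ii) Suppose that such a pair has $J<\infty$.

*Step 1: $uX=0$ almost everywhere.* The process $e^{-t}Y(t)-Y(0)$ is a local martingale with quadratic variation $\int_0^te^{-2s}uX^2\,ds$. This has finite mean, so the process is a square-integrable martingale. Since $Y(t)\in L^2$ for almost every $t$, also $Y(0)\in L^2$. Consequently,

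$$\mathbb E\,Y(t)^2=e^{2t}\Big(\mathbb E\,Y(0)^2+\mathbb E\int_0^te^{-2s}u(s)X(s)^2\,ds\Big).$$

The bracket is nondecreasing, so $J<\infty$ forces it to vanish identically.

*Step 2: $u=I_{\{X=0\}}$ almost everywhere, and $X\ge0$.* The occupation density formula gives

$$\int_0^\infty I_{\{X=0\}}(1-u)\,ds=\int_0^\infty I_{\{X=0\}}\,d\langle X\rangle=0.$$

Together with Step 1, this proves the first assertion.

Suppose that $P(X(s)<0)>0$ for some $s$. From time $s$ until its return to zero, $X$ is a Brownian motion with drift $-1$. With positive probability it never returns, and then $X(t)/t\to-1$. Fatou's lemma gives $J=\infty$. Thus $X\ge0$.

*Step 3: the contradiction.* Lemma 2.1 applies with $b=2u-1$ and $\zeta=\infty$. Hence $X>0$ at all times, and $u=0$ almost everywhere. But then $X$ is a Brownian motion with drift $-1$, which cannot remain positive. ■

## III. Absence of a Gap on the Line

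Throughout this section $d=1$ and Condition 1.1 holds. Replacing $\sigma$ by its norm and extending the probability space if necessary, we write admissible pairs as solutions of

$$dX=b(X,u)\,dt+\sigma(X,u)\,dW \tag{12}$$

with scalar $W$. We use three standard facts.

*Comparison.* Two solutions with the same $(u,W)$ and different starting points never meet. Their difference solves a homogeneous linear equation with bounded coefficients.

*Approximation.* On $[0,T]$, each control is a limit in $dt\times P$-measure of adapted step controls on deterministic grids [9, Section 3.2]. If controls converge in this sense and the starting points converge, the solutions converge uniformly on $[0,T]$ in probability.

*Realization.* The joint law of an adapted step control and $W$ can be reproduced from a Brownian motion and an independent uniform variable. At each grid point, sample the next action from its conditional law given the earlier actions and the past of $W$. This gives the correct joint law because subsequent increments of $W$ are independent of the past.

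These facts handle a finite horizon. To continue indefinitely, we must also recover from approximation errors at finite expected cost.

A *passage from $x$ to $q$* is a solution $(X,u,W)$ of (12), on any filtered space, with $X(0)=x$ and

$$\mathbb E\int_0^\tau(1+c(X,u))\,ds<\infty,\qquad \tau=\inf\{t:X(t)=q\}. \tag{13}$$

It *stays above $\alpha$* if $X>\alpha$ on $[0,\tau]$ almost surely. Staying below a level is defined similarly.

For the next two lemmas, fix $-\infty\le\alpha<q$ and assume that

$$\text{each }x\in(\alpha,q)\text{ has a passage to }q\text{ that stays above }\alpha. \tag{14}$$

Let $V(x)$ be the infimum of the expectation in (13) over these passages. The function $V$ is nonincreasing, because a passage from $x$ contains a passage from every point of $(x,q)$. Choose $q=y_0>y_1>\cdots\downarrow\alpha$, and define

$$\overline V(x)=V(y_k)+2\quad\text{for }y_k\le x<y_{k-1}.$$

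Then $\overline V$ is nonincreasing and $\overline V\ge V+2$.

*Lemma 3.1:* Let $(X,u,W)$ be a passage from $x\in(\alpha,q)$ to $q$ that stays above $\alpha$, and let $\eta>0$. There are $y\in(\alpha,x)$ and $T<\infty$ with the following property.

Suppose that $x_n\to x$ and $u_n\to u$ in measure on $[0,T]\times\Omega$, and let $X_n$ be the corresponding solutions. Suppose that $r_n\in(x_n,q]$ and

$$P\big(\tau<T,\ X_n(\tau)<r_n\big)\to0. \tag{15}$$

Set $S_n=T\wedge\inf\{t:X_n(t)\notin(y,r_n)\}$. Then, for all large $n$,

$$\mathbb E\int_0^{S_n}g(X_n,u_n)\,ds\le\mathbb E\int_0^\tau g(X,u)\,ds+\eta,\qquad g\in\{c,\,1+c\}, \tag{16}$$

$$\mathbb E\big[\overline V(X_n(S_n));\,X_n(S_n)<r_n\big]\le\eta. \tag{17}$$

If also $r_n\to q$, then $\mathbb E S_n\ge\mathbb E\tau-\eta$ for all large $n$.

*Proof:* For $y_k<x$, let $D_k$ be the event that $X$ reaches $y_k$ before $q$. Since the passage stays above $\alpha$, we have $P(D_k)\to0$. Conditionally on $D_k$, the continuation from $y_k$ is a passage. Therefore

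$$\overline V(y_k)P(D_k)\le\mathbb E\Big[\int_0^\tau(1+c)\,ds;\,D_k\Big]+2P(D_k)\to0.$$

Choose first $y=y_k$ and then $T$ so that $D=D_k\cup\{\tau\ge T\}$ satisfies

$$\overline V(y)P(D)<\eta,\qquad \mathbb E[\tau;D]<\eta.$$

By (15), $S_n\le\tau$ with probability tending to one. Before $S_n$, the path $X_n$ lies in $[y,q]$. The nonnegative function $g$ is bounded and uniformly continuous on $[y-1,q+1]\times U$. Convergence of $X_n$ and $u_n$ now gives (16).

Outside $D$, we have $\tau<T$ and $\min_{[0,\tau]}X>y$. Thus, apart from an event of vanishing probability, $X_n$ reaches $r_n$ before it reaches $y$ and before time $T$. Hence

$$\limsup_nP(X_n(S_n)<r_n)\le P(D).$$

Since $X_n(S_n)\ge y$ and $\overline V$ is nonincreasing, (17) follows.

Finally, outside $D$ the path $X$ lies in $(y,q)$ on $[0,\tau)$. If $r_n\to q$, then $S_n\to\tau$ in probability on $D^c$. This gives the last assertion. ■

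*Lemma 3.2:* Let $\alpha<r<q$. From each $x\in(\alpha,r)$ there is a passage to $r$ for which the expectation in (13) is at most $2\overline V(x)$. Its control is piecewise constant, is constructed from $W$ and independent uniform variables, and depends measurably on $x$.

*Proof:* By a *round* we mean the use of a step control until a fixed time $T$ or the exit from an interval $(y,r)$ with $y>\alpha$, whichever comes first. Write $S$ for its duration.

For $x\in(\alpha,r)$, choose a passage to $q$ that stays above $\alpha$ and has expectation (13) at most $V(x)+1$. Apply Lemma 3.1 with $\eta=1$, $r_n=r$ and step controls $u_n\to u$. Condition (15) holds for every sequence $x_n\to x$, because $r<q$.

It follows that a single $u_n$ satisfies (16) and (17) for all starting points in some neighborhood of $x$. Otherwise we could choose, for each $n$, a violating starting point within $1/n$ of $x$.

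Cover each $[y_k,y_{k-1})\cap(\alpha,r)$ by countably many such neighborhoods with centers in that set. This assigns to each starting point $x$, in a Borel manner, one of countably many rounds, with

$$\mathbb E\int_0^S(1+c)\,ds\le\overline V(x),\qquad \mathbb E\big[\overline V(X(S));X(S)<r\big]\le1\le\tfrac12\overline V(x).$$

Realize these rounds successively, using the subsequent increments of $W$ and a fresh uniform variable each time, until $r$ is reached. The expected cost (13) of round $j+1$ is at most $2^{-j}\overline V(x)$. The probability that this round is needed obeys the same bound. Thus finitely many rounds occur almost surely, and summation proves the lemma. ■

*Theorem 3.3:* Let $d=1$, assume Condition 1.1, and suppose $v^*<\infty$. For every $\lambda>v^*$ there is a Brownian admissible pair, with deterministic initial state and piecewise constant control, such that $J<\lambda$.

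*Proof:* *Step 1: an ergodic solution.* Extend the stationary optimal process of Theorem 1.4 to negative times. Its invariant events belong, up to null sets, to its remote past. Almost every ergodic component therefore solves the same martingale problem with feedback $u^*$. Choose a component $X$ of cost at most $v^*$.

If $X$ is constant, the constant pair proves the theorem. Otherwise $\alpha=\inf_tX(t)$ and $\beta=\sup_tX(t)$ are deterministic, possibly infinite, and $\alpha<\beta$.

*Step 2: cycles.* Fix $\alpha<p<q<\beta$. The process visits both $p$ and $q$ at arbitrarily large positive and negative times. The times at which it first reaches $p$ after a visit to $q$ form a stationary point process of intensity $\gamma>0$. This intensity is finite, by the upcrossing inequality applied to $f(X)$, where $f\in\mathscr D$ is the identity on $[p,q]$.

Let $T_1<T_2<\cdots$ be the positive points. They are stopping times, so the Palm law

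$$P^0(\cdot)=\gamma^{-1}\sum_{k\ge1}P\big(T_k\le1,\ X(T_k+\cdot)\in\cdot\big)$$

solves the martingale problem with starting point $p$. By the Palm inversion formula, its first cycle from $p$ through $q$ back to $p$ has mean duration $1/\gamma$ and mean cost at most $v^*/\gamma$.

Splitting the cycle at $q$ gives an upward and a downward passage. Both satisfy $\alpha\le X\le\beta$, and

$$\mathbb E^{\uparrow}\int_0^\tau(c-\lambda)\,ds+\mathbb E^{\downarrow}\int_0^\tau(c-\lambda)\,ds<0. \tag{18}$$

*Step 3: avoiding the endpoints.* If $\alpha$ is finite, start the upward passage at $p+\delta$ with the same $(u,W)$, and stop the downward passage at $p+\delta$. By comparison, the new upward path stays above $\alpha$ and reaches $q$ no later than the old one.

As $\delta\downarrow0$, the paths and hitting times converge in probability to the original ones. Since $c$ is bounded on $[\alpha,q]\times U$, dominated convergence preserves (18) for small $\delta$. Make the symmetric modification if $\beta$ is finite, and call the new endpoints $p$ and $q$. The upward passage now stays above $\alpha$, and the downward passage stays below $\beta$.

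Assumption (14) holds as well. If $\alpha=-\infty$, apply Step 2 to the levels $x$ and $q$. If $\alpha$ is finite, apply it to $x'$ and $q$ with $\alpha<x'<x$, and move the starting point to $x$ by comparison. The reflected form of (14) holds on $(p,\beta)$ for the same reason.

*Step 4: Brownian passages.* Fix $\eta>0$ and let $\delta_n\downarrow0$. Apply Lemma 3.1 to the upward passage, with

$$x_n=p+\delta_n,\qquad r_n=q-\delta_n.$$

By comparison, the solution from $x_n$ under the original control exceeds $q$ at time $\tau$. Choose step controls $u_n\to u$ so that $X_n$ is within $\delta_n$ of that solution on $[0,T]$ with probability at least $1-1/n$. Then (15) holds.

Realize $u_n$ in a Brownian filtration and use it until $S_n$. If $r_n$ has not been reached, continue with Lemma 3.2. By (17), this continuation has expected cost at most $2\eta$. For large $n$ we obtain a passage from $p+\delta_n$ to $q-\delta_n$ whose expected integral of $c-\lambda$ is at most

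$$\mathbb E^{\uparrow}\int_0^\tau(c-\lambda)\,ds+(3+\lambda)\eta.$$

The reflected argument gives a passage from $q-\delta_n$ to $p+\delta_n$ with the corresponding bound.

For small $\eta$, inequality (18) therefore holds for the new passages. Alternate them indefinitely, using fresh uniform variables. The resulting cycles are independent and identically distributed, with finite mean duration and cost. The control is piecewise constant, and the renewal-reward theorem gives $J<\lambda$. ■

## IV. Further Examples

### EXAMPLE 4.1: A UNIFORMLY STABLE DIFFUSION WITH BOUNDED COST

In (3), an error of small probability is enough to make the expected cost infinite. With one more coordinate, a gap survives when the cost is bounded.

Let $(x,y)\in\mathbb R\times\mathbb R^2$ and $U=[0,1]$. Put

$$h(y)=\frac{1-|y|^2}{1+|y|^2},\qquad g(x,u)^2=\frac{ux^2}{1+x^2}+e^{2/x}I_{\{x<0\}},$$

and consider

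$$Af=\tfrac12(1-u)f_{xx}+(u-x)f_x+\tfrac12g(x,u)^2\Delta_yf+h(y)\,y\cdot\nabla_yf. \tag{19}$$

This generator has smooth coefficients, is affine in $u$, and satisfies Condition 1.1(i). Since $g^2\le2$ and $h(y)|y|^2\le2-|y|^2$, every action satisfies the stability estimate

$$A(x^2+|y|^2)\le10-(x^2+|y|^2).$$

For $\varepsilon\ge0$, take

$$c_\varepsilon(x,y)=1-h(y)+\varepsilon(x^2+|y|^2).$$

Then $0\le c_0\le2$, while Condition 1.1 holds in full for every $\varepsilon>0$.

*Theorem 4.1:* For (19) and each $\varepsilon\ge0$, the feedback $I_{\{x=0\}}$ has a stationary solution with $J\le\varepsilon/2$. Every admissible pair that is Brownian, or whose control is piecewise constant, has $J\ge1$.

*Proof:* Let $m=(1+\sqrt\pi)^{-1}$. Give $x$ the law $m\delta_0+2me^{-x^2}I_{\{x>0\}}dx$, and set $y=0$ and $u=I_{\{x=0\}}$. Then $g=0$ almost everywhere, and integration by parts shows that this measure is feasible. Its cost is $\varepsilon(1-m)/2$. Theorem 1.4(i), whose conclusion does not involve the cost, proves the first assertion.

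For the second, let $\zeta=\inf\{t:Y(t)\ne0\}$. Before $\zeta$, the quadratic variation of $Y$ vanishes, so $g(X,u)=0$ almost everywhere. Thus $X\ge0$ and $uX=0$ there. As in Theorem 2.2, $u=I_{\{X=0\}}$ almost everywhere before $\zeta$.

Lemma 2.1, with $b=u-X$, gives $X>0$ on $[0,\zeta)$. On this interval $X$ is therefore an Ornstein–Uhlenbeck process. Such a process reaches zero, so $\zeta<\infty$ almost surely.

The process $Y(t)\exp(-\int_0^th(Y)\,ds)$ is a continuous local martingale whose covariation is a multiple of the identity. It is thus a time-changed planar Brownian motion. Once $Y$ is nonzero it never returns to zero, and consequently $P(Y(s)\ne0)\to1$ as $s\to\infty$.

Fix $s$ and $n$, and let $F=\{1/n\le|Y(s)|\le n\}$. For $j>n$, let $\tau_j$ be the first time after $s$ that $|Y|$ leaves $(1/j,j)$. On $F$ we have $\tau_j\uparrow\infty$. Since $A\log|y|=h(y)$ for $y\ne0$ and $A|y|^2\le8$, for $t\ge s$ we obtain

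$$\mathbb E\Big[\int_s^{t\wedge\tau_j}h(Y)\,dr;F\Big]=\mathbb E\Big[\log\frac{|Y(t\wedge\tau_j)|}{|Y(s)|};F\Big]\le\log n+\sqrt{n^2+8t}.$$

Let $j\to\infty$ and use $|h|\le1$. This gives

$$\limsup_{t\to\infty}t^{-1}\,\mathbb E\int_0^th(Y)\,dr\le1-P(F).$$

Letting $n\to\infty$ and then $s\to\infty$ shows that the left side is nonpositive. Since $c_\varepsilon\ge1-h$, we conclude that $J\ge1$. ■

### EXAMPLE 4.2: A SCALAR DIFFUSION WITH JUMPS

Theorem 3.3 does not extend to the jump diffusions of [5, Example 3.4]. On $\mathbb R$, take $U=[0,1]$, $c=x^2$ and

$$Af=(1-u)\big(\tfrac12f''-f'\big)+u\Big((1+x)f'+(x^2\wedge1)\big[f(-|x|-3)-f(x)\big]\Big). \tag{20}$$

The generator is affine in $u$, so the convexity condition of [5] holds. Write the state equation using a Brownian motion $W$, and obtain the jumps by thinning an independent Poisson random measure $N$.

*Proposition 4.2:* For (20), the feedback $I_{\{x=0\}}$ has a stationary solution of cost $1/4$. Every control that is predictable for the filtration generated by $W$, $N$ and an independent initial $\sigma$-field has infinite cost.

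*Proof:* The first coordinate of the optimal process in Theorem 2.2 also solves the martingale problem for (20), since $uX=0$. This proves the first assertion.

Every jump lands in $(-\infty,-3]$. Below $-2$, the drift is at most $-1$, the variance rate is at most one, and all jumps are negative. Thus, after a jump, $e^{2X}$ is a supermartingale until $X$ reaches $-2$. With conditional probability at least $1-e^{-2}$ that level is never reached, and then $\limsup X(t)/t\le-1$.

A control of finite cost therefore produces no jumps, almost surely. Taking compensators gives $uX=0$ almost everywhere, so $X$ solves the first equation of (3). Adjoin the whole of $N$ to the initial $\sigma$-field. The process $W$ remains a Brownian motion, and the filtration is now Brownian. Steps 2 and 3 of the proof of Theorem 2.2 give a contradiction. ■

## V. Concluding Remarks

The convexity condition of [5] removes randomization from the choice of action. The optimal state process may still require randomness that cannot be supplied by Brownian noise and independent randomization, and the resulting loss can be infinite. Among unconstrained diffusions satisfying Condition 1.1, Theorems 2.2 and 3.3 show that the smallest dimension in which a loss occurs is two.

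For uniformly stable diffusions, our example has dimension three. We have not determined whether a planar example exists in that class. Theorem 3.3 also leaves open the corresponding question for scalar diffusions with budget constraints.
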